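# NONEXISTENCE OF EFFICIENT RECURSIVE FORMULAS WITH CENSORED DATA AND IN OTHER SEMIPARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

In this paper, we study when an estimator updated by a fixed formula on finitely many real registers can be asymptotically efficient. First, we prove that, for continuously distributed observations, the influence functions attainable by one formula form a finite-dimensional family. This holds for every formula definable in an o-minimal structure, with arbitrary tuning sequences and arbitrary final processing. Then, we deduce that no formula matches the Kaplan–Meier or the Cox estimator over the whole model, and we characterize the laws at which the Kaplan–Meier estimator can be matched. Finally, we show that the smallest distance to efficiency achievable with $s$ bits of memory is $1/(s\sqrt n)$, up to a logarithmic factor.

**Keywords:** recursive estimator, right censored data, Kaplan–Meier estimator, semiparametric efficiency, o-minimal structure, memory

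**Classification:** 62L12, 62N02, 62G20, 62B05, 03C64

## 1. INTRODUCTION

A recursive estimator keeps a few numbers, updates them when an observation arrives, and discards the observation. For densities, this idea goes back to [24], and [3] gave a general family of such estimators. In regular parametric models it costs nothing to first order, because stochastic approximation can attain the Cramér–Rao bound [19].

For right censored data, [12] and Leulmi et al. [14] weight each observation by an estimate of the censoring survival function. The density estimator of [14] is

$$\widehat f_n^{\ell}(t)=\frac{1}{\sum_{i\le n}h_i^{1-\ell}}\sum_{i\le n}h_i^{-\ell}K\Big(\frac{t-Y_i}{h_i}\Big)\frac{\delta_i}{G_n(Y_i)},\qquad \ell\in[0,1],\tag{1}$$

where $G_n$ is a Kaplan–Meier estimator [11]. The updating identity stated in [14] treats the old weights as fixed. However, passing from $G_n$ to $G_{n+1}$ changes them, so the past sample is still needed. This limitation of Kaplan–Meier weighting was pointed out by [4].

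Existing remedies either let the memory grow or give up some efficiency. The one-pass estimators of [17] store a growing number of averages, or work on a grid. The efficient stochastic approximation of [8] estimates a whole score function along the way. In the Cox model, [27] shows how the efficiency of mini-batch estimation depends on the batch size. These works leave open whether a better formula could have both a fixed number of registers and full efficiency.

Memory lower bounds such as those of [18] and [26] count bits, so they do not apply to real registers. The Pitman–Koopman–Darmois theorem [13] and the bounds of [1] allow real numbers, but they concern exact sufficiency or exact computation. Asymptotic efficiency is a much weaker requirement, which recursions meet in many non-exponential families. We know of no earlier theorem that excludes it for general recursions with real registers.

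We prove such a theorem. It shows that one formula can be efficient over a model only if the efficient influence functions of the model lie in a finite-dimensional family. Without censoring, the influence functions of a survival probability form a one-parameter family, and one counter is efficient. With censoring, they form an infinite-dimensional family, and no formula is efficient.

Section 2 defines the recursions and introduces a new estimator. Section 3 contains the main theorem and its consequences for censored data. Section 4 gives the rate at which the loss decreases with the memory, and Section 5 returns to the density estimator (1). The proofs are in the Appendix.

## 2. ESTIMATION

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a Euclidean space. A *recursion* with $d$ registers is

$$W_n=\Phi(W_{n-1},X_n,\tau_n),\qquad W_n\in\mathbb R^d,\quad \tau_n\in\mathbb R^{e}.\tag{2}$$

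The initial state $W_0$ and the tuning sequence $(\tau_n)$, which contains step sizes and bandwidths, are arbitrary. They may depend on the final sample size and on a random seed $\xi$ independent of the data. An *estimator* is any Borel function $\widehat\theta_n=g_n(W_n,\xi)$.

We now say what a formula is. An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^N$ with three properties. It contains the semialgebraic sets. It is stable under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. We call its members *tame*. A map is tame if its graph is tame, and a family $(A_b)$ with a finite-dimensional parameter $b$ is tame if $\{(b,x):x\in A_b\}$ is tame.

We use the Pfaffian closure of the structure of restricted analytic functions, which is o-minimal by [20]. In it, every finite expression built from constants, arithmetic operations, comparisons, $\exp$, $\ln$ and real powers is tame. So is every primitive of a continuous tame function on an interval. Tame maps $\Phi$ therefore cover the usual recursive kernel, gradient and Newton schemes, with averaging, adaptive steps, fixed grids and mini-batches of bounded size.

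We use the following facts, valid in every o-minimal structure on the real field.

- **(O.1)** Sets defined from tame sets by first-order formulas are tame, and a tame family of nonempty sets has a tame selection. The members of a tame family have boundedly many connected components. A tame set with empty interior is nowhere dense and Lebesgue null. A tame map on an open set is $C^1$ on a dense open tame subset [6].
- **(O.2)** A tame family has finite Vapnik–Chervonenkis (VC) dimension [6].
- **(O.3)** The Hausdorff limits of a uniformly bounded tame family of nonempty compact sets form a tame family [7, 15].

For a Borel function $\psi\in L^2(P)$, put $\Sigma_n=\sum_{i\le n}\psi(X_i)$ and

$$\mathcal L_n(P,\psi)=\frac1n\,E\,\mathrm{Var}(\Sigma_n\mid W_n,\xi).$$

When $\psi$ is a score, this is the Fisher information lost per observation. For every estimator and every constant $\theta$,

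$$nE(\widehat\theta_n-\theta-\Sigma_n/n)^2\ge\mathcal L_n(P,\psi).\tag{3}$$

In the censored model, $X=(Y,\delta)$ with $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$. Let $S$ and $G$ be the survival functions of $T$ and $C$, let $R=SG$, and fix $t>0$. We consider the following assumptions.

- **(C.1)** $T$ and $C$ are nonnegative and independent, their laws are absolutely continuous on $[0,t]$ with hazard rates $\lambda$ and $\lambda_C$, and $R(t)>0$.
- **(C.2)** $\lambda$ and $\lambda_C$ are continuous and positive on $(0,t)$.
- **(C.3)** $t\lambda$ and $t\lambda_C$ take values in $[1/A,A]$ on $(0,t)$, for a fixed $A\ge8$.

Under (C.1), the Kaplan–Meier estimator satisfies $S_n^{KM}(t)=S(t)+\Sigma_n/n+o_P(n^{-1/2})$ and is efficient [5, 23]. Its influence function is

$$\psi_P(y,\delta)=-S(t)\Big(\frac{\delta1_{\{y\le t\}}}{R(y)}-\int_0^{y\wedge t}\frac{\lambda(u)}{R(u)}\,du\Big).\tag{4}$$

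We next construct a tame recursion with $7m$ registers. Let $t_j=jt/m$ and $I_j=(t_{j-1},t_j]$. For each cell $I_j$, we count its observations and its uncensored observations. We also keep an *open group*, of which we store only the size $k$, the largest time, and the indicator $\delta^*$ of that time. Two more registers $Z_j$ and $N_j$ start at zero. When $(Y,\delta)$ arrives:

- if $Y\in I_j$, the observation joins the open group of $I_j$;
- for every $j$ such that $Y>t_j$ and $k\ge2$, the group is closed: we add $\delta^*/k$ to $Z_j$, add $1$ to $N_j$, and empty the group.

Let $a_j=P(Y\in I_j)$, $a_j^1=P(Y\in I_j,\delta=1)$ and $r_j=R(t_j)$, and denote their empirical versions by hats. The estimator is

$$\widehat S_{n,m}=e^{-\widehat\Lambda},\qquad \widehat\Lambda=\sum_{j=1}^m\Big(\frac{\widehat a_j^1}{\widehat r_{j-1}}+\frac{(\widehat a_j)^2}{\widehat r_{j-1}\widehat r_j}\,\frac{Z_j}{N_j}\Big),\tag{5}$$

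where a quotient with zero denominator is $0$. The first term is a life-table estimator, and the second removes its discretization bias. Waiting times were used for a similar purpose in entropy estimation by [2].

## 3. POINTWISE LOSS OF EFFICIENCY

### 3.1. General data

Let $Q=(0,1)^p$, and let $\omega$ be a tame map from $Q$ into the sample space. It parametrizes a continuous part of the data, for example the censored observations before $t$. We need only the following condition.

- **(W.1)** There is a continuous $\kappa>0$ on $Q$ such that $P(B)\ge\int_{\omega^{-1}(B)}\kappa(x)\,dx$ for all Borel sets $B$.

Put $L=d+1$. For $b=(w,\tau_1,\dots,\tau_L)$, let $\Psi_b(X_1,\dots,X_L)$ be the state reached from $w$ after $L$ steps. Define

$$\Delta(P,\psi)=\inf_b\ \inf_{g\text{ Borel}}E\big(\Sigma_L-g(\Psi_b(X_1,\dots,X_L))\big)^2.$$

The following theorem is the main result. It holds in every o-minimal structure on the real field.

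**Theorem 3.1.** Let $\Phi$ and $\omega$ be tame. There is a tame family of continuous maps $\gamma_c:O_c\to\mathbb R^p$, with $O_c$ open and dense in $Q$, which depends only on $\Phi$ and $\omega$ and has the following property. For every $P$ satisfying (W.1) and every $\psi\in L^2(P)$, at least one of these statements holds.

(i) For some $c$, the function $\psi\circ\omega$ agrees almost everywhere on $O_c$ with a $C^1$ function whose gradient is $\gamma_c$.

(ii) The number $\varepsilon=\Delta(P,\psi)/(2L)$ is positive, and
$$\mathcal L_n(P,\psi)\ge\varepsilon$$
for all $n\ge L$, all initial states and all tuning sequences.

The functions in (i) are determined by $c$ and by one constant on each of the boundedly many components of $O_c$. They thus form a finite-dimensional family.

The proof rests on four lemmas. The first does not require tameness.

**Lemma 3.2.** Fix the seed and let $v_n=E\,\mathrm{Var}(\Sigma_n\mid W_n)$. For all $n\ge0$ and $k\ge1$,
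$$v_{n+k}\ge v_n+E\,\mathrm{Var}(\Sigma_{n+k}-\Sigma_n\mid W_n,W_{n+k}).$$

States and tunings are unbounded, so the infimum defining $\Delta$ need not be attained. The next lemma supplies the missing compactness.

**Lemma 3.3.** Let $(u_b)$ be a tame family of maps from $B=(0,1)^N$ into a closed Euclidean unit ball. There is a tame family of $C^1$ maps $\bar u$, each defined on a dense open set $U\subset B$, with the following property. Every sequence $(u_{b_k})$ has a subsequence and a member $(U,\bar u)$ such that, for every compact $H\subset U$, the maps $u_{b_k}$ are eventually $C^1$ near $H$ with derivatives uniformly bounded on $H$, and converge to $\bar u$ uniformly on $H$.

Call $(U,V,O)$ a *relation* if $U$ is open and dense in $Q^L$, $O$ is open and dense in $Q$, and $V:U\to\mathbb R^L$ is $C^1$ with $|V|=1$. A *solution* of the relation is a continuous function $D:O\to\mathbb R$ such that

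$$\sum_{i=1}^LV_i(x)D(x_i)=0\qquad\text{for all }x\in U\cap O^L.\tag{6}$$

**Lemma 3.4.** For each $j\le p$, there is a tame family of relations, depending only on $\Phi$ and $\omega$, with the following property. If (W.1) holds and $\Delta(P,\psi)=0$, then for some relation $(U,V,O)$ of the family, the distributional derivative $\partial_j(\psi\circ\omega)$ is given on $O$ by a solution.

**Lemma 3.5.** For every tame family of relations, there is a tame family of continuous functions, each defined on a dense open subset of $Q$, such that every solution of one of the relations extends one of these functions.

Theorem 3.1 follows. If $\Delta>0$, apply Lemma 3.2 to $\lfloor n/L\rfloor\ge n/(2L)$ consecutive blocks. The state at the start of a block is independent of the block, so each block contributes at least $\Delta$. This gives (ii). If $\Delta=0$, apply Lemmas 3.4 and 3.5 for each $j$ and intersect the resulting domains. A distribution with continuous partial derivatives is a $C^1$ function, which gives (i).

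**Corollary 3.6.** Assume (W.1), $E\psi=0$ and $\sigma^2=E\psi^2$, and suppose that (i) fails.

(a) No estimator based on $\Phi$ satisfies $\widehat\theta_n=\theta+\Sigma_n/n+o_P(n^{-1/2})$, even along a subsequence.

(b) Suppose that $\psi$ is bounded, put $dP_u=(1+u\psi)\,dP$, and let $u\mapsto\theta(P_u)$ be $C^1$ near $0$ with derivative $\sigma^2$ at $0$. Then every estimator based on $\Phi$ satisfies
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|u|\le M/\sqrt n}nE_u\big(\widehat\theta_n-\theta(P_u)\big)^2\ge\sigma^2+\varepsilon.$$

A regular estimator is efficient exactly when it has the expansion in (a) with the efficient influence function [22, Lemma 25.23]. Hence a formula can be efficient only at laws whose efficient influence function satisfies (i).

**Remark 3.7.** The corollary applies to classical problems with complete data. For the centre of a smooth positive symmetric density $f$, the efficient influence function is a multiple of $f'/f$. Efficiency then forces $(\ln f)''$ into a finite-dimensional family, so no formula is adaptive. For the Mann–Whitney parameter, the derivative of the influence function in one group is a multiple of the density in the other group, and the same conclusion follows.

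### 3.2. Censored data

We say that an estimator *matches* the Kaplan–Meier estimator at $P$ if $\widehat\theta_n-S_n^{KM}(t)=o_P(n^{-1/2})$.

**Theorem 3.8.** Consider the laws satisfying (C.1) and (C.2).

(i) For every tame $\Phi$, there is a tame family $\mathcal H$ of maps $(0,t)\to\mathbb R^2$ with the following property. If $(\lambda/R,\lambda_C/R)\notin\mathcal H$, then no estimator based on $\Phi$ matches the Kaplan–Meier estimator at $P$. Moreover, the bound of Corollary 3.6 (b) holds for $\theta=S(t)$, with $\sigma^2$ the Kaplan–Meier variance and $\varepsilon>0$.

(ii) Fix a law $P_0$. Some tame recursion has an estimator that matches the Kaplan–Meier estimator at $P_0$ if and only if the survival functions $S_0$ and $G_0$ are tame on $(0,t)$. In that case, the estimator can be chosen $\sqrt n$-consistent at every law.

**Remark 3.9.** Since $(1/R)'=\lambda/R+\lambda_C/R$, the pair in (i) determines both hazards. Suppose that $\mathcal H$ has $k$ parameters. The pairs of positive polynomial hazards of degree at most $k$ form a set of dimension $2k+2$, and those corresponding to $\mathcal H$ form a tame subset of dimension at most $k$. So the formula is inefficient at almost every such pair.

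A single smooth law also defeats all formulas at once. Take
$$\lambda(y)=1,\qquad\lambda_C(y)=2+e^{-1/y}\sin(1/y).$$
The set $\{\lambda_C/\lambda=2\}$ is infinite and discrete, so this ratio is tame in no o-minimal structure.

**Remark 3.10.** Consider the Cox model with continuous hazard $\lambda_0(y)e^{\beta z}$, $z\in\{0,1\}$, and with positive continuous censoring densities on the follow-up interval. At a censored observation, the efficient influence function for $\beta$ is
$$\psi(y,0,z)=-I^{-1}\int_0^y(z-\bar z(u))e^{\beta z}\lambda_0(u)\,du,$$
where $I$ is the efficient information and $\bar z(u)=E(Z\mid Y=u,\delta=1)$. Hence
$$\partial_y\psi(y,0,0)-e^{-\beta}\partial_y\psi(y,0,1)=\lambda_0(y)/I.$$
By Corollary 3.6 (a), a formula can match the partial likelihood estimator only for a finite-dimensional family of baseline hazards.

**Remark 3.11.** A tame recursion can store an unbounded amount of information. Let $J_n\in\{0,\dots,m\}$ be the cell of $Y_n$, with $J_n=0$ if $Y_n>t$. The single register $W_n=2(m+1)W_{n-1}+2J_n+\delta_n$ retains the whole discretized sample, and its loss is $O(m^{-2})$ under (C.3). So $\varepsilon$ cannot be bounded below in terms of $d$ and $P$ alone. If the integer part function were allowed, $m$ could grow and the loss would vanish. Some restriction on the formula or on the precision is therefore necessary. The next section treats precision.

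## 4. UNIFORM LOSS OF EFFICIENCY

Let $\mathcal P_A$ be the class of laws satisfying (C.1) and (C.3). In this section $\psi=\psi_P$, and $\|\cdot\|_q$ is the $L^q$ norm under $P$.

### 4.1. Upper bound

**Theorem 4.1.** For every $q\ge2$, there is a constant $c(A,q)$ such that, for $1\le m\le n^{1/3}$,
$$\sup_{P\in\mathcal P_A}\big\|\widehat S_{n,m}-S(t)-\Sigma_n/n\big\|_q\le\frac{c(A,q)}{m\sqrt n}.$$
For $m=1$, the bound holds at every law satisfying (C.1) and (C.2), with a constant depending on that law.

Thus seven registers give $\sqrt n$-consistency, and any sequence $m=m_n\to\infty$ with $m_n\le n^{1/3}$ gives efficiency. The proof is based on the following identity, in which $\beta_j=(a_j)^2/(r_{j-1}r_j)$.

**Lemma 4.2.** Let $\mu_j$ be the mean of $\delta^*/k$ for a closed group of $I_j$. Then
$$\Lambda:=-\ln S(t)=\sum_{j=1}^m\Big(\frac{a_j^1}{r_{j-1}}+\beta_j\mu_j\Big).$$

### 4.2. Lower bound

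An *$s$-bit recursion* has at most $2^s$ states. Its updates are arbitrary Borel maps, which may depend on time and on the seed. Let $\mathcal E_n(s)$ be the infimum, over these recursions and their estimators, of
$$\sup_{P\in\mathcal P_A}\|\widehat\theta_n-S(t)-\Sigma_n/n\|_2.$$

**Theorem 4.3.** There are positive constants $c_0,c_1,c_2$, depending only on $A$, such that for $n\ge2$ and integers $s$ with $c_0\ln n\le s\le n^{1/3}$,
$$\frac{c_1}{s\sqrt n}\le\mathcal E_n(s)\le\frac{c_2\ln n}{s\sqrt n}.$$

The estimator (5) therefore uses its memory optimally, up to the length of one counter. The lower bound follows from (3) and the next lemma. Its proof is related to one-way communication bounds for Hamming distances [25], and it tracks conditional scores through time as in [26].

**Lemma 4.4.** There is an absolute constant $c>0$ such that every $s$-bit recursion with $1\le s\le n/72$ satisfies
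$$\sup_{P\in\mathcal P_A}\mathcal L_n(P,\psi_P)\ge c/s^2.$$

## 5. APPLICATION TO DENSITY ESTIMATION

The density at one point is estimated more slowly than $n^{-1/2}$, so an inefficient estimator of $S(t)$ suffices. Define
$$\check f_n^{\ell}(t)=\frac{\widehat S_{n,1}}{\widehat R_n(t)}\,\widehat p_n,\qquad \widehat p_n=\frac{1}{\sum_{i\le n}h_i^{1-\ell}}\sum_{i\le n}h_i^{-\ell}K\Big(\frac{t-Y_i}{h_i}\Big)\delta_i,$$
where $\widehat R_n(t)$ is the proportion of observations beyond $t$. This estimator uses eight registers. We need the following conditions.

- **(H.1)** $h_i=h_1i^{-\alpha}$ with $0<\alpha<1/3$.
- **(K.1)** $K$ is a bounded tame density with compact support and mean zero.
- **(F.1)** $T$ has a density $f$, $G$ is continuous, and both are $C^2$ near $t$.

**Corollary 5.1.** Assume (C.1), (C.2), (H.1), (K.1) and (F.1).

(i) In the sense of almost complete convergence,
$$\check f_n^{\ell}(t)-f(t)=O(h_n^2)+O_{a.co}\Big(\sqrt{\frac{\ln n}{nh_n}}\Big).$$

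(ii) If $\alpha>1/5$, then $\sqrt{nh_n}\,\big(\check f_n^{\ell}(t)-\widehat f_n^{\ell}(t)\big)\to0$ in probability.

## 6. CONCLUSION

At a given point, the undersmoothed estimator (1) can be replaced by a true recursive formula without first-order loss. The Kaplan–Meier estimator cannot, and the obstruction applies to semiparametric estimation in general.

The gap $\varepsilon$ in Theorem 3.1 comes from a compactness argument and is not explicit. We have not removed the factor $\ln n$ in Theorem 4.3, and we have not treated several passes over the data.

## 7. APPENDIX

The letter $c$ denotes positive constants that may change from line to line, and $x\lesssim y$ means $x\le cy$.

**Proof of Lemma 3.2**

Let $M_n=E(\Sigma_n\mid W_n)$ and write
$$\Sigma_{n+k}-M_{n+k}=(\Sigma_n-M_n)+\big(\Sigma_{n+k}-\Sigma_n-(M_{n+k}-M_n)\big).$$
The second term is a function of $(W_n,X_{n+1},\dots,X_{n+k})$. The first has conditional mean zero given these variables, because the new observations are independent of $(\Sigma_n,W_n)$. The two terms are thus orthogonal. Since $M_{n+k}-M_n$ is a function of $(W_n,W_{n+k})$, the result follows. □

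**Proof of Lemma 3.3**

Let $E_b$ consist of $\partial B$ and the points of $B$ near which $u_b$ is not $C^1$. It is compact and null. Let $\Gamma_b$ be the closure of
$$\Big\{\Big(x,u_b(x),\frac1{1+|Du_b(x)|}\Big):x\in B\setminus E_b\Big\}\cup\big(E_b\times\{0\}\times\{0\}\big).$$
These sets form a uniformly bounded tame family. Along a subsequence, $\Gamma_{b_k}$ converges in the Hausdorff metric to a set $\Gamma$. By (O.3), $\Gamma$ belongs to a fixed tame family. Put
$$Z=\{x:(x,y,0)\in\Gamma\text{ for some }y\}.$$

We first show that the compact set $Z$ is null. On a line parallel to an axis, consider the points outside $E_b$ where a given component of $u_b$ has positive derivative along the line. By (O.1), they form boundedly many intervals, and on each the component varies by at most $2$. The same holds for negative derivatives. Fubini's theorem gives $\int_{B\setminus E_b}|Du_b|\le c$, uniformly in $b$. Hence $E_{b,M}=E_b\cup\{|Du_b|>M\}$ has volume at most $c/M$.

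For $r\le1$, the $r$-neighbourhood of $E_{b,M}$ in the maximum norm is obtained by thickening it in each coordinate direction in turn. The intermediate sets form tame families in $(b,M,r)$, so they meet each line in boundedly many intervals. Each thickening therefore adds at most $cr$ to the volume. By Hausdorff convergence, $Z$ lies in the $r$-neighbourhood of $E_{b_k,M}$ for large $k$. Thus $|Z|\le c/M+cr$ for all $M$ and $r$, and $|Z|=0$.

Let $H\subset B\setminus Z$ be compact. For large $k$, the last coordinate on the part of $\Gamma_{b_k}$ above $H$ is bounded away from zero, uniformly in $k$. Otherwise a limit point would give a point of $H\cap Z$. So $u_{b_k}$ is $C^1$ near $H$, with derivatives uniformly bounded on $H$. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly on $B\setminus Z$ to a map $\bar u$.

The graph of $\bar u$ is obtained from the part of $\Gamma$ above $B\setminus Z$ by dropping the last coordinate. Let $U$ be the largest open set on which $\bar u$ is $C^1$, which is dense by (O.1). The pair $(U,\bar u)$ is defined from $\Gamma$ by a fixed first-order formula. The limits $\Gamma$ for which this formula defines a map on a dense open set give the required family. □

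**Proof of Lemma 3.4**

Put $\varphi=\psi\circ\omega$, which is in $L^2_{loc}(Q)$ by (W.1). For $x\in Q^L$, put $F(x)=\sum_i\varphi(x_i)$, and write $\Psi_b(x)$ for $\Psi_b(\omega(x_1),\dots,\omega(x_L))$. Let $\partial_{ij}$ be the derivative in the $j$th coordinate of $x_i$, and let $\operatorname{div}V=\sum_i\partial_{ij}V_i$.

*Step 1: a limiting vector field.* At a point near which $\Psi_b$ is $C^1$, the $d+1$ vectors $\partial_{ij}\Psi_b(x)\in\mathbb R^d$ are linearly dependent. By (O.1), we can choose a unit vector $V^b(x)$, tame in $(b,x)$, such that
$$\sum_iV_i^b(x)\,\partial_{ij}\Psi_b(x)=0.\tag{7}$$
Set $V^b=0$ at all other points.

Since $\Delta=0$, (W.1) provides $b_k$ and Borel functions $g_k$ with $g_k\circ\Psi_{b_k}\to F$ in $L^2_{loc}(Q^L)$. Apply Lemma 3.3 to $(V^{b_k})$, and call the limit $(U,V)$.

Let $\chi\in C_c^1(U)$ have support $H$. For large $k$, the field $V^{b_k}$ is continuous near $H$ and has norm one on a dense set. It therefore has norm one everywhere near $H$. Consequently $\Psi_{b_k}$ is $C^1$ near $H$, and $|V|=1$ on $U$.

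*Step 2: the weak equation.* By (7) and integration by parts,
$$\int g(\Psi_{b_k})\operatorname{div}(\chi V^{b_k})\,dx=0\qquad\text{for all }g\in C_c^1(\mathbb R^d).$$
So the image under $\Psi_{b_k}$ of the signed measure $\operatorname{div}(\chi V^{b_k})\,dx$ vanishes, and the identity also holds for $g=g_k$.

The functions $\operatorname{div}(\chi V^{b_k})$ are uniformly bounded and converge to $\operatorname{div}(\chi V)$ as distributions, hence weakly in $L^2(H)$. It follows that $\int F\operatorname{div}(\chi V)=0$. The terms $\int\varphi(x_l)\partial_{ij}(\chi V_i)$ with $l\ne i$ vanish on integrating in $x_i$. Thus
$$\sum_{i=1}^L\int\varphi(x_i)\,\partial_{ij}(\chi V_i)\,dx=0\qquad\text{for all }\chi\in C_c^1(U).\tag{8}$$

*Step 3: regularity.* Let $O=\bigcup_i\{x_i:x\in U,\ V_i(x)\ne0\}$. This set is open. It is dense, because $B^L$ meets $U$ for every open box $B\subset Q$.

Take a product of open boxes $B_1\times\dots\times B_L\subset U$ on which one component, say $V_1$, does not vanish. In (8), choose $\chi=\chi_1(x_1)\chi_2(x_2,\dots,x_L)/V_1(x)$, with test functions supported in these boxes and $\int\chi_2=1$. We find that on $B_1$ the distribution $\partial_j\varphi$ equals
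$$x_1\mapsto\sum_{i\ge2}\int\varphi(x_i)\,\partial_{ij}(\chi_2V_i/V_1)\,dx_2\cdots dx_L.$$
This function is continuous. Hence $\partial_j\varphi$ is a continuous function $D$ on $O$. Integrating (8) by parts for $\chi\in C_c^1(U\cap O^L)$ gives (6). □

**Proof of Lemma 3.5**

Equation (6) expresses one of any $L$ generic values of $D$ through the others. We show that boundedly many values determine $D$ on any finite generic set. For this, we use the combination of minimax and VC arguments from the sample compression theorem of [16].

Choose a dense sequence $z_1,z_2,\dots$ in $O$ such that every $L$-tuple of distinct terms belongs to $U$. An i.i.d. uniform sequence works almost surely, by (O.1). Let $Z_m=\{z_1,\dots,z_m\}$.

For $i\le L$ and $y=(y_l)_{l\ne i}\in O^{L-1}$, let $A(i,y)$ consist of the points $y_l$ and of all $z\in O$ with the following property: inserting $z$ in position $i$ gives a point $x\in U$ with $V_i(x)\ne0$. At the latter points,
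$$D(z)=-\sum_{l\ne i}\frac{V_l(x)}{V_i(x)}D(y_l).$$
Thus the restriction of $D$ to $A(i,y)$ belongs to a fixed tame family. Its parameters are the relation, $i$, $y$ and the numbers $D(y_l)$.

Every $x\in Z_m^L$ has an index $i$ with $x_i\in A(i,(x_l)_{l\ne i})$. Indeed, either two coordinates coincide, or $x\in U$ and $V(x)\ne0$. Draw $x$ from $\mu^{\otimes L}$, where $\mu$ is any probability on $Z_m$. Fubini's theorem then gives a pair $(i,y)$, with $y\in Z_m^{L-1}$, such that $\mu(A(i,y))\ge1/L$. By the minimax theorem for finite games, there is a probability $\nu$ on these pairs such that
$$\nu\{(i,y):z\in A(i,y)\}\ge1/L\qquad\text{for every }z\in Z_m.$$

By (O.2), the sets in braces have VC dimension bounded independently of $m$ and of the relation. The $\epsilon$-net theorem [10] states that, in a class of VC dimension $v$, all members of probability at least $\epsilon$ are met by a set whose size depends only on $v$ and $\epsilon$. Hence boundedly many sets $A(i,y)$ cover $Z_m$.

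Let $D_m$ equal $D$ on their union and $0$ elsewhere in $Q$. Then $D_m=D$ on $Z_m$, and $D_m$ belongs to a tame family that depends neither on $m$ nor on $D$. Apply Lemma 3.3 to $D_m/(1+|D_m|)$, and call the limit $(U',\bar u)$. We have $\bar u=D/(1+|D|)$ at each $z_k\in U'$, and hence on $U'\cap O$ by continuity. So $D$ extends the function $\bar u/(1-|\bar u|)$ on $U'\cap O$, which belongs to a fixed tame family. □

**Proof of Corollary 3.6**

(a) Let $T_M$ denote clipping to $[-M,M]$. If the expansion holds along a subsequence, then along it $T_M(\sqrt n(\widehat\theta_n-\theta))-T_M(\Sigma_n/\sqrt n)\to0$ in $L^2$. The central limit theorem and the uniform integrability of $\Sigma_n^2/n$ give
$$\liminf_n\mathcal L_n\le E(Z-T_MZ)^2,\qquad Z\sim N(0,\sigma^2).$$
For large $M$, this contradicts Theorem 3.1 (ii).

(b) The score of $P_u$ is $\psi_u=\psi/(1+u\psi)$. Comparing densities gives
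$$\Delta(P_u,\psi_u)\ge(1-|u|\|\psi\|_\infty)^L\Big(\sqrt{\Delta(P,\psi)}-L\|\psi_u-\psi\|_\infty\Big)_+^2.$$
The law of $(W_n,\xi)$ has, relative to its law at $u=0$, a positive density that is polynomial in $u$. Its score is $E_u(\sum_i\psi_u(X_i)\mid W_n,\xi)$. By Lemma 3.2, its Fisher information satisfies
$$I_n(u)=n\big(E_u\psi_u^2-\mathcal L_n(P_u,\psi_u)\big)\le n(\sigma^2-\varepsilon+o(1)),$$
uniformly for $|u|\le M/\sqrt n$.

Take the squared-cosine prior on this interval, whose information is $\pi^2n/M^2$. The van Trees inequality [9] bounds the Bayes risk below by
$$\frac{(E\,\partial_u\theta(P_u))^2}{E\,I_n(u)+\pi^2n/M^2}.$$
The limit in (b) is therefore at least $\sigma^4/(\sigma^2-\varepsilon)\ge\sigma^2+\varepsilon$. □

**Proof of Theorem 3.8**

(i) Condition (W.1) holds for $\omega(x)=(tx,0)$ and for $\omega(x)=(tx,1)$. By (4), on $(0,t)$,
$$\partial_y\psi_P(y,0)=S(t)\frac{\lambda(y)}{R(y)},\qquad\partial_y\psi_P(y,1)=-S(t)\frac{\lambda_C(y)}{R(y)}.$$
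Take the two families given by Theorem 3.1 and rescale them to $(0,t)$. Let $\mathcal H$ consist of the continuous extensions, when they exist, of pairs of constant multiples of their members. This family is tame.

If $(\lambda/R,\lambda_C/R)\notin\mathcal H$, statement (i) of Theorem 3.1 fails for one of the two maps $\omega$, and Corollary 3.6 applies. For its part (b), note that $\psi_P$ is bounded and that $P_u$ is again a censored-data law. Differentiating $\exp(-E_u[\delta1_{\{Y\le t\}}/R_u(Y)])$ shows that the parameter is smooth in $u$, with derivative $E\psi_P^2$ at $0$.

(ii) If matching is possible at $P_0$, then $\lambda/R$ and $\lambda_C/R$ are tame by (i). Taking a primitive of their sum shows that $R$ is tame. Hence both hazards are tame, and so are $S_0$ and $G_0$.

Conversely, if $S_0$ and $G_0$ are tame, so is $\psi_{P_0}$. One more register computes $\theta_n^0=S_0(t)+n^{-1}\sum_i\psi_{P_0}(X_i)$. Output $\theta_n^0$ if $|\theta_n^0-\widehat S_{n,1}|\le n^{-1/4}$, and $\widehat S_{n,1}$ otherwise.

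Under any $P$, the statistic $\theta_n^0$ converges at rate $n^{-1/2}$, and $\widehat S_{n,1}$ is $\sqrt n$-consistent by Theorem 4.1. If their limits agree, as they do at $P_0$, then $\theta_n^0$ is selected with probability tending to one. Otherwise $\widehat S_{n,1}$ is. □

**Proof of Lemma 4.2**

Let $\rho_j=a_j/r_{j-1}$, and let $F_j$ be the distribution function of $Y$ given $Y\in I_j$. Put $\eta_j(k)=E(\delta F_j(Y)^{k-1}\mid Y\in I_j)$. On $I_j$ we have $R=r_{j-1}(1-\rho_jF_j)$, so
$$\int_{I_j}\lambda=E\,\frac{\delta1_{\{Y\in I_j\}}}{R(Y)}=\sum_{k\ge1}\rho_j^k\eta_j(k).$$
The term $k=1$ is $a_j^1/r_{j-1}$.

Once a group has two members, the next observation beyond $t_{j-1}$ enlarges it with probability $\rho_j$ and closes it otherwise. The sizes of successive closed groups are thus i.i.d., equal to $k\ge2$ with probability $(1-\rho_j)\rho_j^{k-2}$. Given the size $k$, the mean of $\delta^*/k$ is $\eta_j(k)$. The terms with $k\ge2$ therefore sum to $\mu_j\rho_j^2/(1-\rho_j)=\beta_j\mu_j$. □

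**Proof of Theorem 4.1**

We use only (C.1), $a_j\asymp1/m$ and $R(t)\ge c$. These hold in both cases of the theorem.

Consider $3m$ consecutive observations. With probability at least $c$, the first third and the second third each contain a point of $I_j$, and the last third contains a point beyond $t$. A group of $I_j$ is then closed during this run. By Chernoff's bound, the event
$$\Omega=\{\widehat r_j\ge r_j/2,\ \ \widehat a_j\le2a_j,\ \ N_j\ge cn/m\ \text{ for all }j\}$$
satisfies $P(\Omega^c)\lesssim me^{-cn/m}$. The variable in the theorem is bounded, so $\Omega^c$ is negligible. On $\Omega$ we also have $N_j\lesssim n/m$ and $\widehat\beta_j\lesssim m^{-2}$.

Let $k_{jl}$ and $\zeta_{jl}$ be the size and the contribution $\delta^*/k$ of the $l$th closed group of $I_j$. By Lemma 4.2, on $\Omega$ we have $\widehat\Lambda-\Lambda=T_1+T_2+T_3$, where
$$T_1=\sum_j\Big(\frac{\widehat a_j^1}{\widehat r_{j-1}}-\frac{a_j^1}{r_{j-1}}+(\widehat\beta_j-\beta_j)\mu_j\Big),$$
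$$T_2=\sum_j\frac{\widehat\beta_j}{N_j}\sum_{l\le N_j}(\zeta_{jl}-\eta_j(k_{jl})),\qquad T_3=\sum_j\frac{\widehat\beta_j}{N_j}\sum_{l\le N_j}(\eta_j(k_{jl})-\mu_j).$$

*The term $T_1$.* By Rosenthal's inequality, the errors of $\widehat a_j$ and $\widehat a_j^1$ have $L^{2q}$ norms $\lesssim(nm)^{-1/2}$, and the error of $\widehat r_j$ has norm $\lesssim n^{-1/2}$. On $\Omega$, the second-order Taylor remainder of each summand thus has $L^q$ norm $\lesssim1/(n\sqrt m)$. The sum of these remainders has norm $\lesssim\sqrt m/n\le1/(m\sqrt n)$.

The linear part is the centred empirical mean of
$$\sum_j\Big(\frac{\delta1_{\{y\in I_j\}}}{r_{j-1}}-\frac{a_j^11_{\{y>t_{j-1}\}}}{r_{j-1}^2}\Big)+\sum_j\mu_j\beta_j\Big(\frac{2\cdot1_{\{y\in I_j\}}}{a_j}-\frac{1_{\{y>t_{j-1}\}}}{r_{j-1}}-\frac{1_{\{y>t_j\}}}{r_j}\Big).$$
The second sum is uniformly $O(1/m)$. The first is uniformly within $O(1/m)$ of $-\psi_P/S(t)$, because $R$ varies by $O(1/m)$ on each cell. Hence
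$$\Big\|\Big(T_1+\frac{\Sigma_n}{nS(t)}\Big)1_\Omega\Big\|_q\lesssim\frac1{m\sqrt n}.$$

*The term $T_2$.* Condition on which of $I_1,\dots,I_m,(t,\infty)$ contains each $Y_i$. This determines $\Omega$, the $\widehat\beta_j$ and the groups. The groups are disjoint, so the variables $\zeta_{jl}-\eta_j(k_{jl})$ are conditionally independent, centred and bounded by $1$. On $\Omega$, Hoeffding's inequality bounds the conditional $L^q$ norm of $T_2$ by
$$c\Big(\sum_j\widehat\beta_j^2/N_j\Big)^{1/2}\lesssim\frac1{m\sqrt n}.$$

*The term $T_3$.* For fixed $j$, the variables $\eta_j(k_{jl})-\mu_j$ are i.i.d., centred and bounded by $1$. Their variance is at most $P(k_{jl}\ne2)=\rho_j\lesssim1/m$. By the inequalities of Doob and Rosenthal, the largest absolute value of their first $cn/m$ partial sums has $L^q$ norm $\lesssim\sqrt n/m$. Therefore
$$\|T_31_\Omega\|_q\lesssim m\cdot\frac1{m^2}\cdot\frac mn\cdot\frac{\sqrt n}m=\frac1{m\sqrt n}.$$

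These bounds, applied with $2q$, also give $\|(\widehat\Lambda-\Lambda)^21_\Omega\|_q\lesssim1/n$. A Taylor expansion of $e^{-\widehat\Lambda}$ completes the proof. □

**Proof of Lemma 4.4**

*Step 1: a family of laws.* Rescale so that $t=1$. Put $L=72s$ and $M=c_*L$, where $c_*\ge2$ is a large absolute integer. Divide $(0,1]$ into $M$ equal cells $J_j$. Let $e_j$ equal $1$ on the two outer quarters of $J_j$, $-1$ on its middle half, and $0$ elsewhere. Its primitive $H_j(y)=\int_0^ye_j$ vanishes outside $J_j$.

For $v\in\{-1,1\}^M$, define $P_v$ by taking $Y$ uniform on $(0,2)$, so that $R(y)=1-y/2$, and
$$P_v(\delta=1\mid Y=y)=\frac12+\frac{R(y)^2}4\sum_jv_je_j(y).$$
This is a censored-data law whose two hazards lie in $[1/8,3/4]$ on $(0,1)$. So $P_v\in\mathcal P_A$. By (4),
$$\psi_{P_v}(y,\delta)=S_v(1)\Big(\psi^\circ(y,\delta)+\frac18\sum_jv_jH_j(y)\Big),\qquad S_v(1)\ge\frac12,\tag{9}$$
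where $\psi^\circ$ does not depend on $v$. Given $Y\in J_j$, the variable $H_j(Y)$ is uniform on $[-1/(4M),1/(4M)]$. In particular, $\varsigma^2:=EH_j(Y)^2=1/(96M^3)$.

Let $P^\circ$ be the law under which $\delta$ is a fair coin independent of $Y$. Then $P_v=(P^\circ+P_v')/2$, where $P_v'$ is a probability with $dP_v'/dP^\circ\le2$.

Fix the seed and one block of $L$ observations, generated from this mixture. Let $z$ record the positions and values of the observations drawn from $P_v'$. The law of $z$ has density at most $2^L$ with respect to a law that does not depend on $v$. Given $z$, the other $k$ observations are i.i.d. with law $P^\circ$. For each starting state $w$, the final state is a function $\Psi_{w,z}$ of them. It has at most $2^s$ values and does not depend on $v$.

*Step 2: the state misses half of the directions.* Fix $w$ and $z$ with $k\ge L/2$. Let $\Pi$ be conditional expectation given $\Psi_{w,z}$. The variables $B_j=(\varsigma\sqrt k)^{-1}\sum_{i\le k}H_j(Y_i)$ are orthonormal. We claim that
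$$\sum_j\|\Pi B_j\|_2^2\le M/2.\tag{10}$$

Conditioning also on the cell of each observation can only increase the left side. Given the cells, the $B_j$ are independent and centred. If $J_j$ contains $n_j$ observations, the conditional second moment of $B_j$ is $2Mn_j/k$. The cells with $n_j\ge2$ thus contribute at most
$$\frac{2M}k\sum_jE\,n_j(n_j-1)\le\frac k2\le\frac M4.$$

If $n_j=1$, then $B_j^2\le6M/k$. By Pinsker's inequality, such a cell contributes at most $12M/k$ times the mutual information between $B_j$ and $\Psi_{w,z}$, given the cells. By independence, these informations sum to at most $s\ln2$. These cells therefore contribute at most $9Ms/k\le M/4$. This proves (10).

*Step 3: all starting states at once.* Let $B_0=8(\varsigma\sqrt k)^{-1}\sum_{i\le k}\psi^\circ(X_i)$ and
$$F_{w,z}(v)=\Big\|(\mathrm{Id}-\Pi)\Big(B_0+\sum_jv_jB_j\Big)\Big\|_2.$$
This function is convex and $1$-Lipschitz on $\mathbb R^M$. For uniform $v$, (10) gives $EF_{w,z}(v)^2\ge M/2$. By Talagrand's inequality [21], such a function deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$. Its median is thus at least $\sqrt{M/2}-8$. For $c_*$ large,
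$$P\big(F_{w,z}(v)\le\sqrt M/2\big)\le4e^{-cM}.$$

Take a union bound over $w$ and use the bound on the density of $z$. Under the joint law of $(v,z)$,
$$P\Big(k\ge L/2,\ \min_wF_{w,z}(v)\le\sqrt M/2\Big)\le2^{L+s}\cdot4e^{-cM}\le\frac14,$$
again for $c_*$ large. Since $P(k\ge L/2)\ge1/2$, with probability at least $1/4$ we have both $k\ge L/2$ and $F_{w,z}(v)^2\ge M/4$ for all $w$.

On that event, by (9), every predictor of the block sum from $z$ and the two states has mean squared error at least
$$\frac{k\varsigma^2}{256}\cdot\frac M4\ge\frac{cL}{M^2}.$$
Withholding $z$ can only increase the error. Now sum over $\lfloor n/L\rfloor$ blocks by Lemma 3.2, and integrate over the seed. The average over $v$ of $\mathcal L_n(P_v,\psi_{P_v})$ is at least $c/M^2$, which is of order $s^{-2}$. □

**Proof of Theorem 4.3**

For $c_0$ large, the range of $s$ implies $n\ge72s$. The lower bound then follows from Lemma 4.4 and (3).

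For the upper bound, run (5) with the times in $(0,t]$ rounded upward to multiples of $t/(mn^5)$. Their cells are unchanged. Their order is unchanged outside an event of probability $O(n^{-3})$. Also round each increment $\delta^*/k$ to a multiple of $n^{-2}$, which changes $\widehat\Lambda$ by $O(n^{-2})$ on $\Omega$. These changes do not affect the bound of Theorem 4.1 for $q=2$. Each register now needs $O(\ln n)$ bits, so we can take $m=\lfloor s/(c_0\ln n)\rfloor$. □

**Proof of Corollary 5.1**

(i) Put $\widehat\kappa_n=\widehat S_{n,1}/\widehat R_n(t)$. By Theorem 4.1 and Hoeffding's inequality, $\widehat\kappa_n=1/G(t)+O_P(n^{-1/2})$ and
$$P\big(|\widehat\kappa_n-1/G(t)|>(nh_n)^{-1/2}\big)\lesssim h_n^{q/2}.$$
This is summable for large $q$.

The uncensored times have sub-density $fG$. A Taylor expansion and (H.1) give $E\widehat p_n=f(t)G(t)+O(h_n^2)$. The summands of $\widehat p_n$ are independent, nonnegative and at most $c/(nh_n)$, so their total variance is $O(1/(nh_n))$. Bernstein's inequality gives (i).

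(ii) We may discard any fixed number of initial summands, since they contribute $O_P(1/(nh_n))$. The remaining kernels are supported in a neighbourhood of $t$ where (F.1) holds and $R$ is bounded below.

Let $\widetilde f_n$ be (1) with $G$ in place of $G_n$. On that neighbourhood, $G_n$ is uniformly $\sqrt n$-consistent [5], so $\widehat f_n^{\ell}(t)-\widetilde f_n=O_P(n^{-1/2})$. The difference $\widetilde f_n-\widehat p_n/G(t)$ has mean $O(h_n^2)$ and variance $O(h_n/n)$, because $1/G-1/G(t)$ is $C^2$ and vanishes at $t$. Finally, $\check f_n^{\ell}(t)-\widehat p_n/G(t)=O_P(n^{-1/2})$. All these terms are $o_P((nh_n)^{-1/2})$ when $\alpha>1/5$. □
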